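# A Sharp Step-Size Threshold for the NP-Hardness of Proximal Steps in Fractional Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of one step of the two-step proximal point algorithm of Iusem, Lara, Marcavillaca and Yen on quadratic fractional problems over the cube $[0,1]^n$. Let $\beta$ be the step size, and let $\gamma$ be the modulus of strong quasiconvexity which they establish for a strongly convex quadratic divided by a positive affine function. For rational data, the proximal point is unique and computable in polynomial time if $\beta\gamma\ge 1+\sqrt n$. For each fixed $\delta\in\,]0,1]$ and $1\le\beta\gamma\le1+\sqrt n-\delta$, it is NP-hard to come within distance $10^{-6}\delta^2\sqrt n/(\beta\gamma)$ of a proximal point, even if the numerator has condition number at most $1+\delta$. Distance $2\sqrt n/(\beta\gamma)$ is always attainable in polynomial time. The algorithm is known to converge when $\gamma>12\eta$, where $\eta$ is the Lipschitz-type constant. For step sizes determined by $n$, $\gamma$ and $\eta$, we show that the threshold for polynomial-time subproblems is instead $\gamma=4(1+\sqrt n)\eta$, unless P = NP. The equilibrium problems themselves are solvable in polynomial time on both sides of this threshold.

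**Keywords:** Proximal point methods; Equilibrium problems; Fractional programming; Strong quasiconvexity; Computational complexity.

## 1 Introduction

Equilibrium problems, as formulated in [3], provide a common framework for minimization problems and variational inequalities. Proximal point algorithms for them have traditionally required convexity of the bifunction in its second argument. After the work of Lara [13] on minimization, this requirement was replaced by strong quasiconvexity in the one-step method of [11], the relaxed-inertial method of [8] and the two-step method of Iusem, Lara, Marcavillaca and Yen [12]. We refer to [9] for a survey and to [4] for Hadamard spaces.

The methods in [4, 11, 12] assume that the modulus $\gamma$ of strong quasiconvexity and a Lipschitz-type constant $\eta$ satisfy $12\eta<\gamma$, and their step sizes obey

$$\frac1{\gamma-8\eta}\le\beta\le\frac1{4\eta}.\tag{1.1}$$

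Each step calls for a global minimizer of a regularized function which need not be quasiconvex. The main application in [12] is to inverse mixed variational inequalities with quadratic fractional data. It is observed there that the proximal operator has no available closed form, and the experiments, the first of which takes place on a cube, use a general-purpose solver.

In this paper we ask how far the linear convergence proved in [12] can be turned into a bound on running time for that application, with feasible set $[0,1]^n$. The answer depends on the product $\beta\gamma$.

- If $\beta\gamma\ge1+\sqrt n$, the proximal point is unique and computable in polynomial time (Proposition 3.1).
- For every $\beta$, the minimizer of the unregularized ratio lies within distance $2\sqrt n/(\beta\gamma)$ of every proximal point (Proposition 3.2).
- If $1\le\beta\gamma\le1+\sqrt n-\delta$, it is NP-hard to improve this distance by more than a factor depending only on $\delta$, even for numerators with condition number at most $1+\delta$ (Theorem 3.1 and Corollary 3.1).

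The first two statements are elementary. The third, which is our main result, shows that both are essentially optimal. When $\beta\gamma\geq 1$ is bounded, a proximal point cannot even be located to within a small fixed fraction of the diameter of the cube. It follows that, for $12\eta<\gamma\le4(1+\sqrt n-\delta)\eta$, every polynomial-time rule selecting $\beta$ in (1.1) from $n,\gamma,\eta$ leads to an NP-hard first step on some monotone problems and starting points (Theorem 4.1). These problems can nevertheless be solved in polynomial time (Proposition 4.1).

Let us compare this with earlier hardness results. Pardalos and Vavasis [15] proved that quadratic programming with one negative eigenvalue is NP-hard, and [19] recently obtained such a result on the simplex. Closest to our problem are the results of Matsui [14] and of Freund and Jarre [6], by which minimizing the sum of one ratio and a convex function is NP-hard. Those two reductions are free to choose the constraints and the convex term. Here the feasible set is a cube and the convex term is a squared distance to a feasible point. Its weight is bounded by the modulus of the ratio, and the numerator is almost isotropic. To our knowledge, neither the threshold nor the order of the best approximation distance was known.

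Our construction borrows the idea of [14, 15] of encoding exponentially many choices along one nonconvex direction. It also uses two devices from the theory of neural networks: decoding a Cantor set with piecewise linear units [16], and representing a layered computation by an energy with geometrically decreasing weights [18].

The lower bound concerns the *location* of a global minimizer. It is compatible with methods approximating the optimal *value* in time polynomial in the inverse accuracy (see [17]). It does not apply to methods which only need approximate stationarity, such as those recently developed in [1] for minimization.

Section 2 fixes the notation. Section 3 determines the threshold for a single subproblem, and Section 4 applies it to the two-step algorithm.

## 2 Preliminaries and Basic Definitions

Throughout, $K:=[0,1]^n$, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is a vector of ones, and $u_\pm:=\max\{\pm u,0\}$. A function $\varphi:K\to\mathbb R$ is strongly quasiconvex with modulus $\gamma>0$ if

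$$\varphi(\lambda y+(1-\lambda)x)\le\max\{\varphi(y),\varphi(x)\}-\lambda(1-\lambda)\frac\gamma2\|x-y\|^2,\quad\forall\,x,y\in K,\ \lambda\in[0,1].\tag{2.1}$$

We call $\varphi=h/g$ *quadratic fractional* if

$$h(y)=\tfrac12\langle Ay,y\rangle+\langle b,y\rangle+b_0,\qquad g(y)=\langle c,y\rangle+c_0,$$

where $A$ is symmetric positive definite and $g>0$ on $K$. We write

$$\mu:=\lambda_{\min}(A),\qquad m:=\min_Kg,\qquad M:=\max_Kg,\qquad\gamma:=\mu/M.$$

By [12, Proposition 4.1], $\varphi$ is strongly quasiconvex with modulus $\gamma$. For $\beta>0$ and $x\in K$, set

$$\operatorname{Prox}_{\beta,\varphi}(x):=\operatorname*{argmin}_{y\in K}\Big\{\varphi(y)+\frac1{2\beta}\|y-x\|^2\Big\}.$$

The objective of this problem equals $H/g$, where

$$H(y):=h(y)+\frac{g(y)}{2\beta}\|y-x\|^2.\tag{2.2}$$

The *normalized step size* is

$$\tau:=\frac{\beta\mu+m}{M-m}=\frac{\beta\gamma+\theta}{1-\theta},\qquad\theta:=\frac mM,$$

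with $\tau=+\infty$ if $g$ is constant. Note that $\tau>\beta\gamma$. Both quantities are invariant under dilations of the variable, so the side length of the cube is immaterial.

In statements about computation, all data are rational and written in binary. A point of $K$ is *computable in polynomial time* if a rational point of $K$ within distance $\varepsilon$ of it can be found in time polynomial in the length of the data and $\log(1/\varepsilon)$. We use two classical facts.

(i) A polynomial of degree at most three which is convex on $K$ can be minimized over $K$, up to an additive error $\varepsilon$, in time polynomial in the length of the data and $\log(1/\varepsilon)$. This follows from the ellipsoid method [10].

(ii) The SUBSET SUM problem is NP-complete [7]. Given positive integers $d_0,\dots,d_r$, it asks whether $\sum_{j=1}^rd_j\chi_j=d_0$ for some $\chi\in\{0,1\}^r$. We call $r$ the number of items.

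The next lemma is the standard parametric approach to fractional programs [5].

**Lemma 2.1.** *Let $g$ be as above, and let $H$ be a polynomial of degree at most three which is strongly convex on $K$ with a given modulus $\zeta>0$. Then $H/g$ has a unique minimizer $y^*$ on $K$, which is computable in polynomial time, and*

$$\frac{H(y)}{g(y)}-\frac{H(y^*)}{g(y^*)}\ge\frac\zeta{2M}\|y-y^*\|^2,\quad\forall\,y\in K.\tag{2.3}$$

*Proof.* Let $y^*$ be a minimizer, with value $\lambda^*$. The function $H-\lambda^*g$ is strongly convex and attains its minimum $0$ at $y^*$. Hence it is at least $\frac\zeta2\|y-y^*\|^2$, which gives (2.3) and uniqueness.

Given $\lambda$, use (i) to find an $\varepsilon'$-minimizer $y$ of $H-\lambda g$. If $(H-\lambda g)(y)>\varepsilon'$, then $\lambda^*>\lambda$. Otherwise $H(y)/g(y)\le\lambda+\varepsilon'/m$. Bisection on $\lambda$ therefore yields, in polynomial time, a point with value at most $\lambda^*+\zeta\varepsilon^2/(2M)$, and (2.3) applies. □

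## 3 The Proximal Subproblem

### 3.1 Tractable cases

For large steps, the subproblem is again a fractional program with a strongly convex numerator.

**Proposition 3.1.** *Let $\varphi$ be quadratic fractional and $x\in K$. If $\tau>1+\sqrt n$, and in particular if $\beta\gamma\ge1+\sqrt n$, then $\operatorname{Prox}_{\beta,\varphi}(x)$ is a single point, computable in polynomial time.*

*Proof.* The eigenvalues of $cu^T+uc^T$ are at most $\|c\|\|u\|+\langle c,u\rangle$. For $y\in K$ and $u=x-y$, we have $\|c\|\le\|c\|_1=M-m$, $\|u\|\le\sqrt n$ and $\langle c,u\rangle\le M-m$. Hence the function (2.2) satisfies

$$\beta\nabla^2H(y)=\beta A+g(y)I-cu^T-uc^T\succeq\big(\beta\mu+m-(M-m)(1+\sqrt n)\big)I.$$

The last coefficient is positive. It has the form $a_1-a_2\sqrt n$ with nonnegative rationals $a_1,a_2$, so it is at least $(a_1^2-na_2^2)/(2a_1)$, a positive rational of polynomial length. Now apply Lemma 2.1. □

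For arbitrary steps, a rough approximation comes from the usual contraction estimate (compare [1, Proposition 3.4]).

**Proposition 3.2.** *Let $\varphi$ be quadratic fractional, with minimizer $y^*$ on $K$, and let $x\in K$. Then*

$$\|y-y^*\|\le\frac{2\sqrt n}{2+\beta\gamma},\quad\forall\,y\in\operatorname{Prox}_{\beta,\varphi}(x).$$

*Hence a point within distance $2\sqrt n/(\beta\gamma)$ of every proximal point can be found in polynomial time.*

*Proof.* The strongly convex function $h-\varphi(y)g$ vanishes at $y$, has gradient $g(y)\nabla\varphi(y)$ there, and is nonpositive at $y^*$. Thus $\langle\nabla\varphi(y),y^*-y\rangle\le-\frac\gamma2\|y-y^*\|^2$. The optimality condition at $y$ then gives $\langle y-x,y^*-y\rangle\ge\frac{\beta\gamma}2\|y-y^*\|^2$, that is,

$$\Big(1+\frac{\beta\gamma}2\Big)\|y-y^*\|^2\le\langle y^*-x,y^*-y\rangle\le\sqrt n\,\|y-y^*\|.$$

The last assertion follows from Lemma 2.1. □

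### 3.2 An almost isotropic encoding of SUBSET SUM

We now encode SUBSET SUM in a quadratic function of one free variable $\rho$ and several nonnegative variables $z$. Its Hessian in $z$ will be close to $2I$. Put

$$\pi(\rho):=(\rho,\rho+1,0,\dots,0)\in\mathbb R^N.$$

**Proposition 3.3.** *Given an instance of SUBSET SUM with $r$ items and a rational $\nu\in\,]0,1/40]$, let $N:=6r+4$. One can compute in polynomial time a rational $\kappa\in\,]0,1/16]$ and a rational quadratic form $R$ on $\mathbb R^N$, with $|R(z)|\le3\nu\|z\|^2$, such that*

$$E(\rho,z):=\|z-\pi(\rho)\|^2+R(z)$$

*has the following properties.*

(a) *If the instance is solvable, then $E(\rho,z)=0$ for some $\rho\in[0,1]$ and some $z\ge0$ with $\|z\|\le3$.*

(b) *Otherwise, $E(\rho,z)\ge\kappa$ for all $\rho\in\mathbb R$ and all $z\ge0$.*

*Proof.* We first build a circuit with two input variables $\zeta_1,\zeta_2$. A *gate* has as its argument a linear form $L$ in the variables already present, and introduces two new variables, denoted $[L]_+$ and $[L]_-$.

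Put $U:=\zeta_2-\zeta_1$ and $P_0:=\zeta_1$. For $j=1,\dots,r$, introduce gates with arguments $3P_{j-1}-U$ and $3P_{j-1}-2U$, define the linear forms

$$B_j:=[3P_{j-1}-U]_+-[3P_{j-1}-2U]_+,\qquad P_j:=3P_{j-1}-2B_j,$$

and introduce a gate with argument $2B_j-U$. Finally, introduce a gate with argument $S:=\sum_jd_jB_j-d_0U$, and define

$$O:=[S]_++[S]_-+\sum_{j=1}^rd_j\big(B_j-[2B_j-U]_+\big).$$

There are $J:=3r+1$ gates and $2+2J=N$ variables. To *evaluate the circuit at $\rho$*, set $\zeta_1=\rho_+$ and $\zeta_2=(\rho+1)_+$, and successively give $[L]_\pm$ the values $L_\pm$.

For $\rho\ge0$ the evaluation gives $U=1$, $B_j\in[0,1]$ and

$$O=\Big|\sum_jd_jB_j-d_0\Big|+\sum_jd_j\min\{B_j,1-B_j\}.$$

Suppose that $\chi$ solves the instance, and take $\rho=2\sum_j\chi_j3^{-j}\in[0,1]$. By induction, $3P_{j-1}\in[2\chi_j,2\chi_j+1[$ and $B_j=\chi_j$, so $O=0$.

If the instance has no solution, rounding each $B_j$ to a nearest integer shows that $O\ge1$ for all $\rho\ge0$. For $\rho\in[-1,0]$, the evaluation is $1+\rho$ times the evaluation at $0$. Thus in this case

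$$O\ge\tfrac12\quad\text{for all }\rho\ge-\tfrac12.\tag{3.1}$$

Next we rescale. Let $L_1,\dots,L_J$ be the arguments of the gates in their order, and let $L_{J+1}:=O$. Let $C$ be the sum of the absolute values of all their coefficients, an integer of polynomial length, and put $q:=\nu/C$. Use the coordinates

$$z_1:=\zeta_1,\qquad z_2:=\zeta_2,\qquad z_j^\pm:=q^j[L_j]_\pm\quad(1\le j\le J),$$

and let $\lambda_j(z)$ be the form $q^jL_j$ written in these coordinates. Since $L_j$ involves only inputs and earlier gates, each of its coefficients is multiplied by a factor of at most $q$. Hence

$$\sum_{j=1}^{J+1}|\lambda_j(z)|\le\nu\|z\|.\tag{3.2}$$

Define

$$R(z):=\sum_{j=1}^{J+1}\lambda_j(z)^2-2\sum_{j=1}^J\lambda_j(z)(z_j^+-z_j^-),\qquad\kappa:=\frac{q^{2J+2}}{16}.$$

By (3.2), $|R(z)|\le(\nu^2+2\sqrt2\,\nu)\|z\|^2\le3\nu\|z\|^2$.

Let $\Gamma_\rho(z)$ be the vector with input coordinates $\rho_+,(\rho+1)_+$ and gate coordinates $\lambda_j(z)_\pm$. By (3.2), $\Gamma_\rho$ is $\nu$-Lipschitz. Its fixed point $z(\rho)\geq 0$ is the rescaled evaluation at $\rho$. For $u,v\ge0$ and $\lambda\in\mathbb R$, we have

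$$(u-\lambda)^2=(u-\lambda_+)^2+\lambda_-^2+2u\lambda_-,$$

$$u^2+v^2-2\lambda(u-v)+\lambda^2=(u-\lambda_+)^2+(v-\lambda_-)^2+2u\lambda_-+2v\lambda_+.$$

Applying the first identity to the inputs and the second to the gates, we obtain for $z\ge0$

$$E(\rho,z)\ge\|z-\Gamma_\rho(z)\|^2+\rho_-^2+(\rho+1)_-^2+\lambda_{J+1}(z)^2,\tag{3.3}$$

with equality at $z=z(\rho)$.

(a): For the value $\rho\in[0,1]$ found above, $E(\rho,z(\rho))=0$. Moreover, $\|z(\rho)\|\le\sqrt5/(1-\nu)\le3$.

(b): If $\rho\le-1/2$, then $E\ge1/4$ by (3.3). Otherwise, (3.3) and the contraction property give $\|z-z(\rho)\|\le\sqrt E/(1-\nu)$. Using (3.1)–(3.3),

$$\tfrac12q^{J+1}\le\lambda_{J+1}(z(\rho))\le|\lambda_{J+1}(z)|+\nu\|z-z(\rho)\|\le2\sqrt E.$$

Therefore $E\ge\kappa$. □

### 3.3 The lower bound

Below the threshold, the numerator (2.2) can have an inflection point along a curve issuing from a vertex of $K$. We place a very small copy of $E$ at that point, and adjust its weight so that it competes with the vertex.

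**Theorem 3.1.** *Let an instance of SUBSET SUM with $r$ items be given, together with an integer $n$ and rationals $\delta\in\,]0,1]$, $\theta\in\,]0,1[$ and $\beta,\gamma>0$ such that*

$$\delta\sqrt n\ge26r,\qquad\beta\gamma\ge1,\qquad\tau:=\frac{\beta\gamma+\theta}{1-\theta}\le1+\sqrt n-\delta.$$

*In time polynomial in $n$ and the length of these data, one can construct $x\in K$ and a quadratic fractional function $\varphi$ with*

$$\mu/M=\gamma,\qquad m/M=\theta,\qquad\lambda_{\max}(A)\le(1+\delta)\mu,$$

*for which the following statements hold.*

(a) *If the instance has no solution, then $\operatorname{Prox}_{\beta,\varphi}(x)=\{0\}$.*

(b) *If the instance is solvable, then every $y\in\operatorname{Prox}_{\beta,\varphi}(x)$ satisfies $\|y\|\ge\dfrac{\delta^2\sqrt n}{60000\,\tau}$.*

*Proof.* Since $\operatorname{Prox}_{\beta,\varphi}=\operatorname{Prox}_{1,\beta\varphi}$, we may assume that $\beta=1$ and $\gamma\ge1$. Set

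$$m:=\frac\theta{1-\theta},\qquad M:=m+1,\qquad\mu:=\gamma M,\qquad\nu:=\frac\delta{40},\qquad a:=\frac{\nu^2}6.$$

Then $\tau=\mu+m$ and $1\le\tau\le2\mu$. Let $N,\kappa,R,E$ be given by Proposition 3.3.

*Part 1: the inflection point.* Put $T:=\tau+\nu+3a\le\tau+2\nu$ and

$$X:=\Big\lceil(T-2)_+\frac{(\tau+a)^3}{\tau^2}\Big\rceil,\qquad D:=\frac{X\tau^2}{(\tau+a)^3},\qquad\xi:=\frac{T-D}2.$$

Since $(T-2)_+\le D\le(T-2)_++1$ and $T\ge1$, we have $\xi\in[0,1]$ and $0\le D\le T\le2\tau$. For $s\ge0$, consider

$$v(s):=\frac{s^2}2\Big(\tau+\nu+s-2\xi-\frac X{\tau+s}\Big).$$

Using $s^2/(\tau+s)=s-\tau+\tau^2/(\tau+s)$, we find $v''(a)=T-2\xi-D=0$. The second-order Taylor remainder of $1/(\tau+s)$ at $a$ equals $-(s-a)^3/((\tau+a)^3(\tau+s))$. Therefore

$$v(s)-v(a)-v'(a)(s-a)=(s-a)^3\psi(s),\qquad\psi(s):=\frac12\Big(1+\frac D{\tau+s}\Big).\tag{3.4}$$

The function $\psi$ is positive and nonincreasing, and $\psi(0)\le3/2$.

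*Part 2: the instance.* Since $(\tau+a)^3/\tau^2\le\tau+4a\le\tau+2\nu$,

$$X\le1+(\tau+2\nu-2)_+(\tau+2\nu)=\max\{1,(\tau+2\nu-1)^2\}.$$

In particular, $X+1\le2\tau^2$. The hypotheses also give $n\ge2(N+2)$ and

$$(\tau+2\nu-1)^2\le(\sqrt n-\delta/2)^2\le n-\delta\sqrt n/2\le n-N-3.$$

Thus $X+1\le n-N-2$, and

$$k:=\Big\lfloor\frac{n-N-2}{X+1}\Big\rfloor\ge\max\Big\{1,\frac n{8\tau^2}\Big\}.\tag{3.5}$$

Split $y=(p,w,z,y')$, where $p\in\mathbb R^k$, $w\in\mathbb R^{kX}$ and $z\in\mathbb R^N$. The last block $y'$ has at least two coordinates. Define

$$s=s(y):=\frac1k\sum_{i=1}^kp_i,\qquad g(y):=m+s,\qquad x:=(\xi\mathbf 1,\mathbf 1,0,0)\in K.$$

The range of $g$ on $K$ is $[m,M]$. Next, put

$$\ell:=\frac{a\kappa}{100n},\qquad\omega:=\frac{a^3\psi(0)}{a^2+(a-\ell)^2-\kappa\ell^2/2}.$$

The last denominator lies in $[a^2,2a^2]$, so

$$\frac{a\psi(0)}2\le\omega\le a\psi(0)\le\frac{\nu^2}4.\tag{3.6}$$

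By bisection, find a rational $\alpha>0$ such that $\Lambda:=k\omega/\alpha^2$ satisfies

$$(1-5\nu)\Lambda\le\frac{\tau+a}2\le(1-4\nu)\Lambda.\tag{3.7}$$

Then $1/2\le\Lambda\le\tau$ and $\alpha^2\le2k\omega\le n$. With the abbreviations $\rho:=(s-a)/\ell$ and $\hat z:=z/(\alpha\ell)$, define

$$\begin{aligned}h(y):={}&\frac\mu2\|y\|^2+m\langle x,y\rangle-\frac{g(y)}2\|x\|^2-k\big(v(a)+v'(a)(s-a)\big)\\&+\frac{k\nu}2s^2-\frac{\tau+a}2\|z\|^2+k\omega\ell^2\Big(E(\rho,\hat z)-\frac\kappa2\Big).\end{aligned}\tag{3.8}$$

This is a rational quadratic polynomial, and it is obtained within the stated time. Let $\varphi:=h/g$.

*Part 3: the spectrum of $A$.* The quadratic part of $h$ is $\frac\mu2\|y\|^2+Q(y)$, where

$$Q(y)=\Big(\frac\nu2+2\omega\Big)ks^2-2\sqrt{k\omega\Lambda}\,s(z_1+z_2)+\Big(\Lambda-\frac{\tau+a}2\Big)\|z\|^2+\Lambda R(z).$$

By Young's inequality and (3.6),

$$2\sqrt{k\omega\Lambda}\,|s(z_1+z_2)|\le\nu\Lambda\|z\|^2+\frac{2\omega}\nu ks^2\le\nu\Lambda\|z\|^2+\frac\nu2ks^2.$$

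Combining this with (3.7), $|R(z)|\le3\nu\|z\|^2$ and $ks^2\le\|p\|^2$, we obtain

$$0\le Q(y)\le(\nu+2\omega)ks^2+9\nu\Lambda\|z\|^2\le9\nu\tau\|y\|^2,\quad\forall\,y\in\mathbb R^n.$$

Since $Q$ does not depend on $y'$, we have $\lambda_{\min}(A)=\mu$. Also, $\lambda_{\max}(A)\le\mu+18\nu\tau\le(1+\delta)\mu$.

*Part 4: the sign of $H$.* We have

$$\frac\mu2\|y\|^2+m\langle x,y\rangle-\frac{g(y)}2\|x\|^2+\frac{g(y)}2\|y-x\|^2=\frac{\tau+s}2\|y\|^2-s\langle x,y\rangle.$$

Completing squares in $p$ and $w$, and using (3.4), the function (2.2) becomes

$$H(y)=W(y)+k(s-a)^3\psi(s)+\frac{s-a}2\|z\|^2+k\omega\ell^2\Big(E(\rho,\hat z)-\frac\kappa2\Big),\tag{3.9}$$

where

$$W(y):=\frac{\tau+s}2\Big(\|p-s\mathbf 1\|^2+\Big\|w-\frac s{\tau+s}\mathbf 1\Big\|^2+\|y'\|^2\Big)\ge0.$$

We claim that, whether or not the instance is solvable,

$$H(0)=0,\qquad H(y)>0\ \text{ for all }y\in K\setminus\{0\}\text{ with }s\le a-\ell.\tag{3.10}$$

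Indeed, let $u:=a-s\in[\ell,a]$. Then $\rho\le-1$, so $\pi(\rho)\le0$. Since $\hat z\ge0$,

$$E(\rho,\hat z)\ge\|\pi(\rho)\|^2+(1-3\nu)\|\hat z\|^2,$$

with equality if $z=0$. It follows from (3.7) and (3.9) that

$$H(y)\ge W(y)+\frac\tau2\|z\|^2+kV(u),\qquad V(u):=\omega\Big(u^2+(u-\ell)^2-\frac{\kappa\ell^2}2\Big)-u^3\psi(a-u),$$

again with equality if $z=0$. The choice of $\omega$ gives $V(a)=0$, so $H(0)=0$. Moreover, $\psi(a-u)$ is nondecreasing in $u$, and

$$\frac d{du}\,\frac{u^2+(u-\ell)^2-\kappa\ell^2/2}{u^3}=-\frac{2(u-\ell)^2+(1-3\kappa/2)\ell^2}{u^4}<0.$$

Thus $V(u)/u^3$ is strictly decreasing, and $V>0$ on $[\ell,a[$. Hence $H(y)\le0$ forces $s=0$, $z=0$ and $W(y)=0$, that is, $y=0$. This proves (3.10).

For $|s-a|\le\ell$, relation (3.6) and $2\Lambda\ge1$ give

$$\Big|k(s-a)^3\psi(s)+\frac{s-a}2\|z\|^2\Big|\le k\omega\ell^3\Big(\frac2a+\|\hat z\|^2\Big).\tag{3.11}$$

(a): Suppose that the instance has no solution, so that $E:=E(\rho,\hat z)\ge\kappa$ for every $y\in K$. If $s\ge a$, then $H(y)>0$ by (3.9).

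If $a-\ell<s<a$, then $\|\pi(\rho)\|\le1$, and hence

$$E\ge\big(\tfrac12-3\nu\big)\|\hat z\|^2-1\ge\tfrac14\|\hat z\|^2-1.$$

Thus $\|\hat z\|^2\le8E/\kappa$, and $\ell(2/a+\|\hat z\|^2)\le10\ell E/(a\kappa)\le E/10$. By (3.9) and (3.11),

$$H(y)\ge k\omega\ell^2\Big(\frac9{10}E-\frac\kappa2\Big)>0.$$

Together with (3.10), this shows that $0$ is the only minimizer of $H/g$.

(b): Take $\rho\in[0,1]$ and $\hat z\ge0$ with $\|\hat z\|\le3$ and $E(\rho,\hat z)=0$. Put $s:=a+\ell\rho$ and

$$y:=\Big(s\mathbf 1,\ \frac s{\tau+s}\mathbf 1,\ \alpha\ell\hat z,\ 0\Big).$$

This point belongs to $K$, because $s\le1$ and $3\alpha\ell\le1$, and it satisfies $W(y)=0$. By (3.9) and (3.11),

$$H(y)\le k\omega\ell^2\Big(\frac{11\ell}a-\frac\kappa2\Big)<0.$$

So $H$ is negative at every minimizer of $H/g$. By (3.10), every such minimizer has $s>a-\ell\ge a/2$. By (3.5), its norm is at least

$$\sqrt k\,s\ge\frac{a\sqrt n}{6\tau}=\frac{\delta^2\sqrt n}{57600\,\tau},$$

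which completes the proof. □

In terms of $\beta\gamma$ alone, we obtain a counterpart of Propositions 3.1 and 3.2.

**Corollary 3.1.** *Fix a rational $\delta\in\,]0,1]$. Let $\sigma_n$ be rationals, computable in time polynomial in $n$, such that $1\le\sigma_n\le1+\sqrt n-\delta$ for all large $n$. Then it is NP-hard to find a point within distance*

$$10^{-6}\,\delta^2\,\frac{\sqrt n}{\sigma_n}\tag{3.12}$$

*of $\operatorname{Prox}_{\beta,\varphi}(x)$, for $x\in K$ and quadratic fractional $\varphi$ with $\beta\gamma=\sigma_n$ and $\lambda_{\max}(A)\le(1+\delta)\lambda_{\min}(A)$.*

*Proof.* Given an instance with $r$ items, take the least $n\ge(52r/\delta)^2$ for which the hypothesis on $\sigma_n$ holds. Apply Theorem 3.1 with $\delta/2$ in place of $\delta$, with $\beta\gamma=\sigma_n$, and with $\theta:=\delta/(2+2\sigma_n+\delta)$. Then

$$\tau=\sigma_n+\delta/2\le\min\{1+\sqrt n-\delta/2,\ 3\sigma_n/2\}.$$

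The bound in Theorem 3.1(b) is at least $\delta^2\sqrt n/(360000\,\sigma_n)$, which is more than twice (3.12). Hence the instance is solvable exactly when the norm of the approximate point exceeds (3.12). □

**Remark 3.1.** (i) The ratio $\theta=m/M$ in Theorem 3.1 is arbitrary. For a prescribed $\theta$, the threshold for $\beta\gamma$ is therefore $(1-\theta)(1+\sqrt n)-\theta$. In particular, hardness does not require a denominator close to zero.

(ii) The margin $\delta$ in Theorem 3.1 may tend to zero. If $n\ge(26r)^4$ is a fourth power, one can take $\delta=n^{-1/4}$. Computing a proximal point thus remains NP-hard at $\tau=1+\sqrt n-n^{-1/4}$.

(iii) The condition number $1+\delta$ cannot be replaced by $1$, unless P = NP. Indeed, if $A$ is diagonal, the optimality conditions show that every proximal point $y$ equals $Y(\varphi(y),g(y))$, where $Y_i(\lambda,t)$ is the projection of

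$$\frac{\beta\lambda c_i-\beta b_i+tx_i}{\beta A_{ii}+t}$$

onto $[0,1]$. It therefore suffices to minimize $(H/g)\circ Y$ over a rectangle containing $\varphi(K)\times[m,M]$, with $t\in[m,M]$. At most $2n$ lines divide it into $O(n^2)$ polygons, on each of which this function is rational of degree $O(n)$. Semialgebraic optimization in a fixed number of variables takes polynomial time [2].

## 4 Applications to Fractional Equilibrium Problems

We now consider the inverse mixed variational inequalities of [12, Example 4.1], posed on a cube as in [12, Example 4.2]. Let $G=h/g$ be quadratic fractional, let $F(y):=(A_0y+a_0)/g(y)$ with $A_0\in\mathbb R^{n\times n}$ and $a_0\in\mathbb R^n$, and put

$$f(x,y):=\langle x,F(y)-F(x)\rangle+G(y)-G(x).\tag{4.1}$$

The problem is to

$$\text{find }\overline x\in K:\quad f(\overline x,y)\ge0,\ \forall\,y\in K.\tag{EP}$$

Each $f(x,\cdot)$ is quadratic fractional with the same $A$ and $g$, and hence strongly quasiconvex with modulus $\gamma=\mu/M$. The assumptions of [12] which are not automatic in this setting are the following.

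(A2) $f$ is pseudomonotone on $K$, that is, $f(x,y)\ge0$ implies $f(y,x)\le0$.

(A4) For some $\eta>0$ and all $x,y,z\in K$,
$$f(x,z)-f(x,y)-f(y,z)\le\eta\big(\|x-y\|^2+\|y-z\|^2\big).$$

(A5) $12\eta<\gamma$.

Assumption (A2) holds whenever $f$ is monotone, that is, $f(x,y)+f(y,x)\le0$ on $K\times K$. Regarding (A4), note that

$$f(x,z)-f(x,y)-f(y,z)=\langle x-y,F(z)-F(y)\rangle.\tag{4.2}$$

Starting from $x^0\in K$, the two-step algorithm computes

$$y^k\in\operatorname{Prox}_{\beta_k,f(x^k,\cdot)}(x^k),\qquad x^{k+1}\in\operatorname{Prox}_{\beta_k,f(y^k,\cdot)}(x^k).\tag{4.3}$$

By [12, Corollary 3.1], it converges linearly under these assumptions when the $\beta_k$ stay in a compact subset of the interior of the interval (1.1).

A standard contraction argument shows that (EP) itself is easy.

**Proposition 4.1.** *If the bifunction (4.1) satisfies (A4) and (A5), then (EP) has a unique solution, which is computable in polynomial time.*

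*Proof.* Let $y$ be an interior point of $K$, and let $u,v$ be unit vectors. Taking $x=y+tu$ and $z=y+tv$ in (A4) and (4.2), and letting $t\to0$, gives $\langle u,F'(y)v\rangle\le2\eta$. Hence $F$ is $2\eta$-Lipschitz on $K$.

Let $\Psi(x)$ be the minimizer of $f(x,\cdot)$ on $K$. The solutions of (EP) are the fixed points of $\Psi$. Adding (2.3) for $f(x,\cdot)$ and for $f(x',\cdot)$, we get

$$\gamma\|\Psi(x)-\Psi(x')\|^2\le\langle x-x',F(\Psi(x'))-F(\Psi(x))\rangle.$$

So $\Psi$ is a contraction with factor $2\eta/\gamma<1/6$. Iterate it $O(\log(n/\varepsilon))$ times, evaluating it by Lemma 2.1 and rounding to a fixed grid, with total error at most $\varepsilon/2$ in each iteration. The result lies within distance $\varepsilon$ of the solution. □

The subproblems in (4.3), in contrast, have a threshold which grows with the dimension.

**Theorem 4.1.** *Consider bifunctions (4.1) on $K=[0,1]^n$ satisfying (A2), (A4) and (A5).*

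(a) *If $\gamma>4(1+\sqrt n)\eta$, then the interior of (1.1) contains rational step sizes $\beta\ge(1+\sqrt n)/\gamma$. For each of them and all rational $x,x'\in K$, the set $\operatorname{Prox}_{\beta,f(x',\cdot)}(x)$ is a single point, computable in polynomial time.*

(b) *Fix a rational $\delta\in\,]0,1]$. Let $\gamma_n,\eta_n,\beta_n$ be positive rationals, computable in time polynomial in $n$, which for all large $n$ satisfy (1.1) and*

$$12\eta_n<\gamma_n\le4(1+\sqrt n-\delta)\eta_n.$$

*Then, given $f$ and $x^0\in K$, it is NP-hard to find a point within distance $10^{-6}\delta^2\sqrt n/(\beta_n\gamma_n)$ of $\operatorname{Prox}_{\beta_n,f(x^0,\cdot)}(x^0)$. This holds for monotone $f$ with $\lambda_{\max}(A)\le(1+\delta)\lambda_{\min}(A)$, for which $\gamma_n=\mu/M$ is the largest modulus of each $f(x,\cdot)$ and $\eta_n$ is the smallest constant in (A4).*

*Proof.* (a): Both $1/(\gamma-8\eta)$ and $(1+\sqrt n)/\gamma$ are smaller than $1/(4\eta)$, and Proposition 3.1 applies.

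(b): We omit the index $n$. By (1.1),

$$1<\beta\gamma\le\frac\gamma{4\eta}\le1+\sqrt n-\delta.$$

Let $\varphi$ and $x^0:=x$ be the data from the proof of Corollary 3.1 for these values of $\beta$ and $\gamma$. By construction, $g(y)=m+\langle c,y\rangle$ with $c\ge0$ and $c\ne0$. Define

$$\lambda:=\frac{2\eta m^2}{\|c\|^2},\qquad F(y):=-\frac{\lambda c}{g(y)},\qquad G(y):=\varphi(y)-\langle x^0,F(y)\rangle.$$

The numerators of $G$ and $\varphi$ differ by a constant, and $f(x^0,\cdot)=\varphi-\varphi(x^0)$. Hardness therefore follows as in Corollary 3.1. It remains to verify the properties of $f$.

First, $f$ is monotone, because

$$f(x,y)+f(y,x)=-\lambda\frac{(g(x)-g(y))^2}{g(x)g(y)}\le0.$$

Next, the right-hand side of (4.2) equals

$$\lambda\frac{\langle c,x-y\rangle\langle c,z-y\rangle}{g(y)g(z)}\le2\eta\|x-y\|\|z-y\|,$$

so (A4) holds. Taking $y=0$ and $x=z=tc$ with $t\downarrow0$ shows that no smaller constant works.

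Finally, by (3.8), the last two coordinates of $y$ enter $f(x,y)$ only through $\mu(y_{n-1}^2+y_n^2)/(2g(y))$. Take two points with $g=M$ which agree except that their last two coordinates are $(1,0)$ and $(0,1)$. At their midpoint, (2.1) holds with equality for $f(x,\cdot)$. Hence the modulus $\gamma$ cannot be increased. □

**Remark 4.1.** (i) The first subproblem in (4.3) is also the iteration of the one-step method in [4, 11], so Theorem 4.1(b) applies to that method.

(ii) If we take $F=0$ in the proof, then (A4) holds for every $\eta>0$ and the two subproblems in (4.3) have the same solution set. The lower bound then applies to $x^1$ as well as to $y^0$.

(iii) The hard instance and its starting point are chosen after the step size. Theorem 4.1(b) makes no assertion about rules which adapt $\beta$ to all the coefficients of the instance, or which select their own starting point.

## 5 Conclusions

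For quadratic fractional functions on the cube, and steps with $\beta\gamma\ge1$, the worst-case complexity of the proximal operator changes at $\beta\gamma=1+\sqrt n$. Above this value the proximal point can be computed to any accuracy in polynomial time. At any fixed distance below it, and unless P = NP, no polynomial-time algorithm improves by more than a constant factor on the guarantee obtained by discarding the proximal term.

For the two-step algorithm on this class, $\gamma>12\eta$ ensures linear convergence, while the threshold for tractable subproblems, with steps determined by $n,\gamma,\eta$, is $\gamma=4(1+\sqrt n)\eta$. Whether adaptive choices of the step size can avoid the hard subproblems below this threshold remains open.
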